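# C-HiLasso Beyond Decodability: A Sharp Threshold for Collaborative Source Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collaborative hierarchical sparse coding (C-HiLasso) is a convex program for deciding which sources of a library are present in a collection of mixtures. Guarantees for such programs have required each signal to have fewer nonzero coefficients than observed entries. We study the opposite regime. There are $k$ active sources among $q$, each sparse in its own orthonormal basis of $\mathbb R^m$, and each entry of each mixture is observed with probability $p$. For incoherent bases, the number of mixtures needed to identify the sources has the sharp threshold
$$n^*=\frac{16}{3v^2m}\Big(\frac kp\Big)^4\Big(\sqrt{\log k}+\sqrt{\log(q-k)}\Big)^2,$$
where $3v$ is the excess kurtosis of the coefficients. With explicit parameters, C-HiLasso selects exactly the right groups from $1.04\,n^*$ mixtures. For every $\delta>0$, the results allow as few as $\sqrt{k\,m^{1+\delta}}$ observed entries per signal or, for complete data and random bases, as many as $m^{4-\delta}$ simultaneous sources. Without its $\ell_1$ term, the program cannot identify the sources from any number of mixtures.

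## I. Introduction and Motivation

A sparse model describes a signal by a small part of a dictionary. When the atoms are arranged in groups, one for each class of signals, the active groups tell us which sources are present. Often this is all we want to know, as when naming the speakers in a recording.

Sprechmann, Ramírez, Sapiro and Eldar [1] introduced C-HiLasso for this task. It encodes many signals together, so that they share groups while choosing their own atoms. Their experiments identify digits, textures and speakers, in one case with 60% of the pixels removed. Their theory treats one complete signal and requires the atoms of the active groups to be linearly independent. This already fails in their synthetic experiments, where every group spans the signal space. They conjectured that group selection improves with the number of signals and benefits from the $\ell_1$ term. They also singled out collaborative group selection with missing data as a critical open problem.

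We solve this problem for a random mixture model in which every group is complete and each signal has far more unknowns than observations. First, we find the number of signals that is necessary and sufficient for identification, including the leading constant. Second, we show that C-HiLasso needs at most 4% more. Third, we show that it can select nearly $m^4$ groups in dimension $m$. The collaborative Group Lasso cannot uniquely select more than $m(m+1)/2$ groups from complete data, whatever the dictionary.

The mechanism is as follows. The mixtures have the same covariance whichever sources are active, but a sparse source leaves a slight excess of kurtosis in its own basis. The soft threshold in the optimality conditions of C-HiLasso measures this excess almost as well as the likelihood does. The main difficulty is to show that the measurement survives the interaction between the selected groups.

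Section II presents the model and earlier work. Section III reduces the program to a system with one unknown per group. Section IV states and proves the guarantees, and Section V discusses their scope.

## II. Collaborative Source Identification

### A. Background: C-GLasso and C-HiLasso

Let $D_1,\dots,D_q$ be sub-dictionaries in $\mathbb R^m$. We observe $P_jx_j$ for $j=1,\dots,n$, where $P_j$ is a known diagonal $0/1$ mask. C-HiLasso with missing data is
$$\min_{A}\ \frac12\sum_{j=1}^n\Big|P_j\Big(x_j-\sum_{r=1}^qD_rA^r_j\Big)\Big|^2+\lambda_2\sum_{r=1}^q\|A^r\|_F+\lambda_1\sum_{r,j}\|A^r_j\|_1 .\tag{1}$$
Here $A^r$ is the coefficient matrix of group $r$, its columns are $A^r_j$, and $|\cdot|$ is the Euclidean norm. Group $r$ is *active* if $A^r\ne0$. We take $\lambda_2>0$. The case $\lambda_1=0$ is the collaborative Group Lasso (C-GLasso).

### B. The Mixture Model

Each $D_r$ is an $m\times m$ orthogonal matrix. For an unknown set $K$ of $k$ groups, $1\le k<q$,
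$$x_j=k^{-1/2}\sum_{r\in K}D_rs^r_j .$$
Each entry of $s^r_j$ has the form $\sqrt\eta\,Z$, where $Z$ is standard normal and $\eta\in[0,\eta_{\max}]$. The law of $\eta$ depends only on $r$ and has variance $v_r\ge v>0$. The constants $v$ and $\eta_{\max}$ are fixed. We normalize the power so that the means of $\eta$ average to $1$ over $K$. Each entry of $x_j$ is observed with probability $p$. All these variables are independent.

The main example is the Bernoulli–Gaussian source, with $\eta=1/\rho$ with probability $\rho$ and $\eta=0$ otherwise. Then $v=(1-\rho)/\rho$, and a signal has about $\rho km$ nonzero coefficients and $pm$ observed entries. White Gaussian noise is also covered, since it adds a constant to $\eta$.

We write
$$\varepsilon=p/k,\qquad y_j=p^{-1/2}P_jx_j,\qquad z_r=(v_r/v)\,1\{r\in K\}.$$
A bar over $v$ or over a vector indexed by groups denotes its average over $K$.

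### C. Relationship to Recent Literature

There are average-case guarantees for joint and group sparsity [2], [3], support recovery thresholds for the multivariate Group Lasso [4], optimal rates for hierarchical sparsity [5], and phase transitions for demixing [6]. All concern regimes in which the coefficients themselves can be estimated.

Covariance methods go beyond those regimes [7], [8] and reach about $m^2$ active atoms, up to logarithms [9]. The closest sample complexity result is that of Ramesh, Murthy and Tyagi [10]. Using a new $m$-row sensing matrix for each sample, they show that order $(k/m)^2\log(k(q-k))$ samples are necessary and sufficient to find $k>m$ active atoms among $q$. These methods have no information to use in our model, where $\mathbb E\,y_jy_j^T=I$ for every $K$.

The value of fourth moments is well known. Cumulants give suitably designed arrays order $m^4$ virtual sensors [11], non-quadratic contrasts underlie independent component analysis [12], and $\ell_4$ maximization learns an orthogonal dictionary [13]. Our contributions are the sharp threshold and the proof that (1), unmodified, nearly attains it. We use the weight parametrization of group penalties [14], the primal–dual witness method [4], and the second moment method for mixtures [15].

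## III. Optimization

### A. The Program Without Hierarchy

**Proposition 1.** Let $\lambda_1=0$.

(a) If the $D_r$ are orthogonal and $A=0$ is not a solution, every nonempty set of groups is the active set of some solution.

(b) For arbitrary $D_r$ and complete data, some solution has at most $m(m+1)/2$ active groups.

*Proof.* (a) Put $B^r=D_rA^r$. The loss depends only on $\sum_rB^r$, and the penalty is $\lambda_2\sum_r\|B^r\|_F$. Dividing the sum among the groups in any proportions cannot increase the cost.

(b) Let $U$ be the residual matrix. Optimality means $A^r=g_rD_r^TU$ with $g_r\ge0$ and $\|D_r^TU\|_F\le\lambda_2$, with equality if $g_r>0$. By Carathéodory's theorem, we can shrink the support of $g$ to at most $m(m+1)/2$ elements while preserving $\sum_rg_rD_rD_r^T$. This preserves the optimality conditions. ∎

### B. Optimality Conditions of C-HiLasso

Let $S_\tau(u)=\operatorname{sgn}(u)(|u|-\tau)_+$, applied entrywise. Put $\pi_\tau=\mathbb P(|Z|>\tau)$, $M_\tau=\mathbb E S_\tau(Z)^2$ and
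$$F_\tau(u)=\tfrac12\big[S_\tau(u)^2-M_\tau-\pi_\tau(u^2-1)\big].$$
A *test function* is an even function $F$ with Lipschitz derivative $f$ such that $\mathbb EF(Z)=\mathbb EF''(Z)=0$. Its Hermite expansion therefore starts at degree four or higher. We associate with it
$$\psi_r(y)=\sum_{d\in D_r}F(d^Ty),\qquad \xi_r(y)=\nabla\psi_r(y)=D_rf(D_r^Ty),$$
where $d$ runs over the atoms of $D_r$. The function $F_\tau$ is a test function, and its derivative $f_\tau(u)=S_\tau(u)-\pi_\tau u$ is $1$-Lipschitz.

We write $\mathbb E_n$ for the average over $j$ and usually omit that index. The corresponding inner product and norm are $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$.

Let $\lambda_1=\lambda\sqrt p$ with $\lambda>0$, and take weights $g_r\ge0$ with $\Gamma=\sum_rg_r\le1/2$. By monotonicity there is a unique $\tau\in[\lambda,\lambda/(1-\Gamma)]$ with $\lambda/\tau+\Gamma\pi_\tau=1$. Using $F=F_\tau$, define $w_j$ and $T_r$ by
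$$w=y-P\sum_rg_r\xi_r(w),\qquad T_r=\tfrac12\,\mathbb E_n|S_\tau(D_r^Tw)|^2 .\tag2$$
The first equation is the fixed point equation of a contraction. Thus $w$ is well defined and continuous in $g$.

**Proposition 2.** Suppose that $(\lambda/\tau)^2T_r$ equals $\lambda_2^2/(2np)$ when $g_r>0$ and is smaller when $g_r=0$. Then $A^r_j=\sqrt p\,g_rS_\tau(D_r^Tw_j)$ solves (1). It is the only solution if the arrays $(P_jD_rS_\tau(D_r^Tw_j))_{j\le n}$, for $g_r>0$, are linearly independent.

*Proof.* Let $U$ be the matrix of masked residuals. The subgradient conditions say that $A^r$ is a nonnegative multiple of $S_{\lambda_1}(D_r^TU)$, and that $\|S_{\lambda_1}(D_r^TU)\|_F\le\lambda_2$, with equality if $A^r\neq0$. By (2), our candidate has residuals $\sqrt p\,(1-\Gamma\pi_\tau)w_j=\sqrt p\,(\lambda/\tau)w_j$. The conditions follow from the homogeneity of $S$.

All solutions have the same $U$, because the loss is strictly convex in $U$. They can differ only in the multiples, and linear independence determines these. ∎

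## IV. Theoretical Guarantees

Fix $\delta\in(0,1/10)$. We let $m,q\to\infty$ with
$$\varepsilon\le m^{-\delta},\qquad \log(qn)=m^{o(1)} .$$
The letters $c,C$ denote positive constants that depend only on the fixed parameters. An event is *overwhelming* if it fails with probability at most $e^{-m^c}$. Errors of that size are *negligible*. We write $X\prec Y$ if, for every $c>0$, the event $|X|\le m^cY$ is overwhelming.

Such bounds survive unions over polynomially many events in $m,n,q$. The statistics whose expectations we estimate have polynomially bounded moments, so exceptional events contribute negligibly. For independent copies, truncation and Hoeffding's inequality give
$$X\prec Y\quad\Longrightarrow\quad(\mathbb E_n-\mathbb E)X\prec Y/\sqrt n.\tag3$$
We use standard scalar and Gaussian concentration inequalities [16] and the matrix Hoeffding and Chernoff inequalities [17].

### A. Coherence Measures

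The relevant measure of coherence between two groups is
$$Q_{rt}=\sum_{d\in D_r,\ d'\in D_t}(d^Td')^4,\qquad Q_{rr}=m.$$
We call the bases *incoherent* if the entries of $D_r$ and of $D_r^TD_t$, $r\ne t$, are $\prec m^{-1/2}$, and the entrywise norms satisfy $\|D_r\|_4^4-\|D_t\|_4^4\prec1/m$. Mutually unbiased bases that are also unbiased to the standard basis are incoherent. So are independent Haar bases, by concentration on the sphere and (9) below.

We assume that one of the following holds.

- **Regime A (missing data).** The bases are incoherent and $k\le p^2m^{1-\delta}$.
- **Regime B (many sources).** The bases are independent and Haar distributed, $p=1$, and $m^{9/10}\le k\le m^{4-\delta}$.

For random bases, the probabilities in the theorems include their draw. In the proofs, expectations over signals are conditional on the bases.

### B. Main Results

Define
$$\mathcal I=\tfrac38v^2m\varepsilon^4,\qquad n^*=\frac{2\big(\sqrt{\log k}+\sqrt{\log(q-k)}\big)^2}{\mathcal I}.$$

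**Theorem 1.**

(a) If $n\ge\max\{m^\delta,(1+\delta)n^*\}$, some estimator recovers $K$ with probability tending to one.

(b) Suppose that all sources have the same law, with $v_r=v$, that $K$ is uniformly distributed, and that $\mathcal I\le m^{-\delta}$. If $n\le(1-\delta)n^*$, every estimator recovers $K$ with probability tending to zero.

Let $\varphi$ be the standard normal density and $\mathrm{He}_4(u)=u^4-6u^2+3$. The *efficiency* of a test function is
$$\operatorname{eff}(F)=\frac{(\mathbb E[F(Z)\mathrm{He}_4(Z)])^2}{24\,\mathbb EF(Z)^2}\le1 .$$

**Theorem 2.** Fix $\lambda>0$ and set
$$\vartheta=\frac\delta{10}+\Big(1-\frac\delta5\Big)\frac{\sqrt{\log(q-k)}}{\sqrt{\log k}+\sqrt{\log(q-k)}},$$
$$\lambda_1=\lambda\sqrt p,\qquad \lambda_2^2=npm\Big[M_\lambda-\frac{\lambda\varphi(\lambda)\pi_\lambda^2}{2(M_\lambda-\pi_\lambda^2)}(\bar v-\vartheta v)\,\varepsilon\Big].$$
If $n\ge\max\{m^\delta,(1+\delta)n^*/\operatorname{eff}(F_\lambda)\}$, then with probability at least $1-e^{-cn\mathcal I}-e^{-m^c}$, program (1) has a unique solution and its active set is exactly $K$.

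To compare the theorems, integration by parts gives $\mathbb E[F_\lambda\mathrm{He}_4]=2\lambda\varphi(\lambda)$. Hence
$$\operatorname{eff}(F_\lambda)=\frac{2\lambda^2\varphi(\lambda)^2}{3\,(\mathbb ES_\lambda^4-M_\lambda^2-2\pi_\lambda^2)},$$
where
$$M_\lambda=(1+\lambda^2)\pi_\lambda-2\lambda\varphi(\lambda),\qquad \mathbb ES_\lambda^4=(\lambda^4+6\lambda^2+3)\pi_\lambda-2(\lambda^3+5\lambda)\varphi(\lambda).$$
For $\lambda=1,\ 1.6,\ 2$ the efficiencies are $0.860,\ 0.9617,\ 0.908$. In the setting of Theorem 1(b), C-HiLasso therefore succeeds with $1.04\,n^*$ signals, and every method fails with $0.99\,n^*$. By Proposition 1, C-GLasso never singles out $K$.

### C. Three Lemmas

Put $\ell=pm$ and $\omega=\varepsilon+(km)^{-1/2}+1\{p<1\}\ell^{-1/2}$. In both regimes,
$$\omega^2\le m^{-c}\varepsilon,\qquad p^{-2}\le m^{1-\delta}.\tag4$$
For a test function $F$, let $\Delta_F=\frac18vm\varepsilon^2\,\mathbb E[F\,\mathrm{He}_4]$. Then $\Delta_F^2/(m\,\mathbb EF^2)=\operatorname{eff}(F)\,\mathcal I$.

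**Lemma 1.** The following hold uniformly over test functions with a given bound on $|F''|$. They remain true if some $v_r$ vanish.

(a) We have $\mathbb E\psi_r\prec m\omega^2$, and
$$\mathbb E\psi_r=C_0+\frac{\Delta_F}m\sum_{t\in K}z_tQ_{rt}+O(m^{1-c}\varepsilon^2),$$
where $C_0$ does not depend on $r$, $K$ or $z$. If $p=1$, the error is $\prec m\varepsilon^2(k^{-1}+m^{-2})$.

(b) We have $\psi_r\prec\sqrt m+m\varepsilon^2$. If $\mathcal I\le m^{-\delta/2}$, then $\operatorname{Cov}(\psi_r,\psi_t)=m\,\mathbb EF^2\,1\{r=t\}+O(m^{1-c})$.

(c) Suppose $n\ge m^\delta$ and $n\mathcal I\ge1$, and put $H_{rt}=\langle\xi_r(y),P\xi_t(y)\rangle_n$. Then
$$H_{rr}=pm(\mathbb Ef^2+o(1)),\qquad \langle y,\xi_r(y)\rangle_n\prec m\omega,\qquad \|y\|_n^2=m+o(m\varepsilon).$$
In Regime A, also $H_{rt}=o(m\varepsilon)$ for $r\neq t$.

*Proof.* Let $a$ run over the $km$ atoms of the groups in $K$, and put $e_a=\eta_a-\mathbb E\eta_a$. Given the mask and the $\eta_a$, the vector $y$ is $N(0,\Sigma)$ with
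$$\Sigma=p^{-1}P\Big(I+k^{-1}\sum_ae_aaa^T\Big)P\preceq(\eta_{\max}/p)P.$$
For atoms $d,d'$ let $G_{dd'}=d^TPd'/p$. Bernstein's inequality gives $G_{dd'}-1\{d=d'\}\prec\ell^{-1/2}$. Moreover,
$$d^T\Sigma d'=G_{dd'}+\varepsilon\sum_ae_aG_{da}G_{d'a}.$$
Writing $V_d=d^T\Sigma d$, Hoeffding's inequality gives
$$V_d-1\prec\omega,\qquad d^T\Sigma d'\prec\ell^{-1/2}\quad(d\ne d').\tag5$$

*Means.* The function $\Phi(V)=\mathbb EF(\sqrt VZ)$ has bounded derivatives of each fixed order near $1$. The heat equation gives $\Phi(1)=\Phi'(1)=0$ and $\Phi''(1)=\frac14\mathbb E[F\mathrm{He}_4]$. In particular,
$$\mathbb E[\psi_r\mid\Sigma]=\sum_{d\in D_r}\Phi(V_d)\prec m\omega^2.$$
Write $V_d-1=X+Y$ with $X=G_{dd}-1$, so that $\mathbb EX=0$ and $\mathbb E[Y\mid P]=0$. Expand $\Phi$ to third order, with a fourth order remainder.

In Regime A, we have $Y\prec\varepsilon$ and $km/\ell^2\le m^{-\delta}$. For $d\in D_r$,
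$$\mathbb EX^2=\frac{1-p}p\|d\|_4^4,\qquad \mathbb EY^2=v\varepsilon^2(z_r+O(m^{-c})).$$
The moments $\mathbb EX^3$ and $\mathbb EX^4$ are $\prec\ell^{-2}\le m^{-2\delta}\varepsilon^2$. The moments $\mathbb EXY$ and $\mathbb EX^2Y$ vanish. The moments $\mathbb EXY^2$, $\mathbb EY^3$ and $\mathbb EY^4$ are $\prec\omega\varepsilon^2$.

Now sum over $d$. By incoherence, the sum of the $\mathbb EX^2$ varies with $r$ by $\prec1/\ell\le m^{1-c}\varepsilon^2$. Also $m^{-1}\sum_tz_tQ_{rt}-z_r\prec k/m$. This proves (a) in Regime A.

If $p=1$, then $X=0$ and $\sum_d\mathbb EY^2=v\varepsilon^2\sum_tz_tQ_{rt}$ exactly. Furthermore $\mathbb EY^3\prec\varepsilon^3(1+k/m^2)$ and $\mathbb EY^4\prec\varepsilon^4(1+k/m)^2$. This completes (a).

*Covariances.* Mehler's formula states that functions of standard normal variables with correlation $\varrho$ have covariance $\sum_{l\ge1}h_lh'_l\varrho^l$, where $h_l,h_l'$ are their orthonormal Hermite coefficients. The second coefficient of $F(\sqrt V\,\cdot)$ and the first of $f(\sqrt V\,\cdot)$ are $O(|V-1|)$. By (5), for distinct atoms and conditionally on the mask and $\Sigma$,
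$$\operatorname{Cov}(F(d^Ty),F(d'^Ty))\prec\frac{\omega^2}\ell+\frac1{\ell^2},\qquad \mathbb E f(d^Ty)f(d'^Ty)\prec\frac{\omega^2}{\sqrt\ell}+\frac1{\ell^{3/2}}.$$
Sum the first bound over the $m^2$ pairs. Add the diagonal terms, and the covariance of the conditional means, which is $\prec m^2\omega^4\lesssim m\mathcal I+p^{-2}$. With (4), this gives the covariance in (b). Summing the second bound against $pG_{dd'}$ gives
$$\mathbb E[\langle\xi_r,P\xi_t\rangle\mid P,\Sigma]-1\{r=t\}\,pm(\mathbb Ef^2+O(m^{-c}))\prec m\omega^2+1/p.\tag6$$

*Fluctuations.* Write $y=\Sigma^{1/2}Z'$ with $Z'$ a standard Gaussian vector. As a function of $Z'$, the norm $|P\xi_r|$ is $Cp^{-1/2}$-Lipschitz. By (4) and (6), its conditional $L^R$ norm is $O(\sqrt{Rpm})$. Similarly, that of $|y|$ is $O(\sqrt{Rm})$.

Apply the Gaussian inequality $\|X-\mathbb EX\|_R\le C\sqrt R\,\|\nabla X\|_R$ [18]. Around their conditional means, $\psi_r$ and $\langle\xi_r,P\xi_t\rangle$ fluctuate by $\prec\sqrt m$. This completes (b). Likewise $\langle y,\xi_r\rangle$ and $|y|^2-m$ fluctuate by $\prec\sqrt{m/p}$, around conditional means that are $\prec m\omega$.

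Part (c) now follows from (3), (4), (6) and $\mathbb E|y|^2=m$. Here we use $\sqrt{m/n}\lesssim m\varepsilon^2$ and $\sqrt{m/(pn)}\lesssim m\varepsilon^{3/2}$, and in Regime A also $1/p\le m^{1-\delta}\varepsilon$. ∎

The next lemma measures how far a mixture is from being Gaussian.

**Lemma 2.** Let $u_a$ be polynomially many vectors in $\mathbb R^{\ell'}$, $\ell'\le m$. Let $e_a$ be independent, centered and uniformly bounded, with variances $v_a$. Put
$$\alpha=\Big\|\sum_a|u_a|^2u_au_a^T\Big\|,\qquad J=\sum_{a,a'}(u_a^Tu_{a'})^4,\qquad J_v=\sum_{a,a'}v_av_{a'}(u_a^Tu_{a'})^4.$$
Assume $\alpha,J\in[m^{-C},m^{-c}]$ and $\ell'\alpha^3\prec J$. There is an overwhelming event $\mathcal E$ with the following property. If $B=1_{\mathcal E}\sum_ae_au_au_a^T$, the density $L$ of the mixture $\mathbb E\,N(0,I+B)$ with respect to $N(0,I)$ satisfies
$$\|L-1\|_2^2=\tfrac38J_v+o(J),\qquad\|L-1\|_R\prec\sqrt J\quad\text{for }2\le R\le m^{o(1)}.$$

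*Proof.* Let $\Omega_{aa'}=(u_a^Tu_{a'})^2$, so that $\|\Omega^2\|_F\le\operatorname{tr}\Omega^2=J$. For a small fixed $c_1>0$, let $\mathcal E$ be the event that the untruncated sum $B$ satisfies
$$\|B\|^2\le m^{c_1}\alpha,\qquad(u_a^TBu_{a'})^2\le m^{c_1}(\Omega^2)_{aa'}\quad\text{for all }a,a'.$$
It is overwhelming by the matrix and scalar Hoeffding inequalities. For an independent copy $B'$, Gaussian integration gives
$$\|L\|_2^2=\mathbb E\det(I-BB')^{-1/2}=\mathbb Ee^X,\qquad X=\sum_{i\ge1}\frac{X_i}{2i},\quad X_i=\operatorname{tr}(BB')^i.\tag7$$
The bound $|X_i|\le\ell'(m^{c_1}\alpha)^i$ shows that $|X_3|\le m^{4c_1}J$ and $\sum_{i\ge4}|X_i|=o(J)$.

Fix $B'$. On $\mathcal E$, the term $X_1=\sum_ae_a\,u_a^TB'u_a$ is a linear form whose squared coefficients sum to at most $m^{c_1}J$. The term $X_2=\sum e_ae_{a'}(u_a^TB'u_{a'})^2$ is a quadratic form whose trace and Frobenius norm are at most $m^{c_1}J$. By the Hoeffding and Hanson–Wright [19] inequalities, $X_1$ is subgaussian at scale $m^{c_1/2}\sqrt J$ and $X_2$ is subexponential at scale $m^{c_1}J$. For small $c_1$, expanding (7) therefore gives
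$$\mathbb Ee^X=1+\tfrac12\mathbb EX_1+\tfrac14\mathbb EX_2+\tfrac16\mathbb EX_3+\tfrac18\mathbb EX_1^2+o(J).$$
Removing the truncation changes these four moments negligibly. Without it, independence gives
$$\mathbb EX_1=0,\qquad\mathbb EX_1^2=\mathbb EX_2=J_v,\qquad\mathbb EX_3=\sum_{a,a'}\mathbb Ee_a^3\,\mathbb Ee_{a'}^3\,(u_a^Tu_{a'})^6=O(\alpha J).$$
This proves the first claim.

Apply that claim to $(R-1)B$, which has the same event $\mathcal E$, and call the resulting density $L'$. Then $L$ is the image of $L'$ under the Gaussian noise operator with correlation $(R-1)^{-1/2}$. Nelson's hypercontractive inequality [20] gives $\|L-1\|_R\le\|L'-1\|_2\lesssim R^2\sqrt J$. ∎

The last lemma controls the interaction between random bases. Let $\kappa(u)=\sum_l\kappa_lu^l$, summed over even $l\ge4$, with $\kappa_l\ge0$ and $\sum_l\kappa_l\le2$. Its *interaction matrix* has rows $r\le q$, columns $t\in K$, entries $N_{rr}=0$, and
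$$N_{rt}=\frac1m\sum_{d\in D_r,\,d'\in D_t}\big(\kappa(d^Td')-\mathbb E_{\rm Haar}\kappa(d^Td')\big),\qquad r\ne t.\tag8$$
A subscript $K$ selects the rows in $K$.

**Lemma 3.** Let the bases be independent and Haar distributed, let $k\le m^{4-\delta}$, and put $\mu=\sqrt k/m^2$. Let $N,N'$ be interaction matrices and let $u\in\mathbb R^K$ be deterministic with bounded entries. Then $N_{rt}\prec m^{-2}$ and $\|N_K\|\prec\mu$. With $W=N(I+N_K)^{-1}$, the norms of the rows of $W$ and the entries of $Nu$, $Wu$ and $WN'_Ku$ are all $\prec\mu$.

*Proof.* Terms of degree above $20$ contribute $\prec m^{-10}$ to each entry. By the resolvent identity they do not affect the conclusions, so we discard them. Then $N_{rt}=\langle\Psi(D_r),\Psi(D_t)\rangle$ for $r\ne t$, where
$$\Psi(D)=\bigoplus_l\sqrt{\kappa_l}\,\Psi_l(D),\qquad\Psi_l(D)=m^{-1/2}\sum_{d\in D}(d^{\otimes l}-\mathbb Ed^{\otimes l}),\qquad|\Psi_l|\le1.$$

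Under $O(m)$, symmetric tensors of order $l$ split into inequivalent irreducible spaces of harmonics of degrees $0,2,\dots,l$. Centering removes degree $0$ from $\Psi_l$, and the identity $\sum_ddd^T=I$ removes degree $2$. By Schur's lemma, the covariance of $\Psi_l$ is scalar on each remaining space. Each has dimension at least $cm^4$, so $\|\operatorname{Cov}\Psi\|\lesssim m^{-4}$.

Since $\Psi$ ignores the signs of atoms, we may work on $SO(m)$. This group has a logarithmic Sobolev constant $O(1/m)$ [21]. Its Laplacian preserves polynomials of bounded degree in the entries and has eigenvalues $O(m)$ on them. Hypercontractivity of the heat semigroup [20] thus gives $\|X\|_R\le R^C\|X\|_2$ for such polynomials. Consequently,
$$\langle\Psi(D),h\rangle\prec|h|/m^2\quad\text{for every }h\text{ independent of }D.\tag9$$
This gives the bound on $N_{rt}$.

Let $\Psi_K$ have columns $\Psi(D_t)$, $t\in K$. Matrix Chernoff gives $\|\Psi_K\|^2\prec1+k/m^4\le2$. For disjoint $K_1,K_2\subset K$, condition on the bases in $K_2$. The rows of the block $N_{K_1K_2}$ are independent, with norms $\prec\mu$ and second moment matrices of norm $\prec m^{-4}$. Matrix Chernoff, after truncation, gives $\|N_{K_1K_2}\|\prec\mu$. Repeatedly halving $K$ writes $N_K$ as a sum of $O(\log k)$ direct sums of symmetrized blocks of this kind. Hence $\|N_K\|\prec\mu$, and the row bound for $W$ follows. The bound on $Nu$ follows from (9).

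Finally, let $u'$ be $u$ or $N_K'u$, and put $h=(I+N_K)^{-1}u'$. If $r\notin K$, then (9) gives $(Nh)_r\prec\mu$. If $r\in K$, let $K'=K\setminus\{r\}$. Then
$$(Nh)_r=N_{rK'}(I+N_{K'K'})^{-1}(u'_{K'}-N_{K'r}h_r).$$
The vector $u'_{K'}$ is within distance $\prec\mu$ of one that is independent of $D_r$ and has norm $\prec\sqrt k$. So (9) gives $(Nh)_r\prec\mu+\mu^2|h_r|$. Since $h_r=u'_r-(Nh)_r$ and $u_r'\prec1$, we obtain $(Nh)_r\prec\mu$. ∎

### D. Proof of the Threshold

From now on, $N'$ is the interaction matrix of $\kappa(u)=u^4$. In Regime B, with $Q_0=3m/(m+2)$,
$$\frac1m\sum_tz_tQ_{rt}=\frac{Q_0}m\sum_tz_t+\Big(1-\frac{Q_0}m\Big)z_r+(N'z_K)_r.\tag{10}$$
Fix a test function with $\Delta_F>0$. In both regimes, Lemmas 1 and 3 give
$$\mathbb E_n\psi_r=C_1+\Delta_F\,(z_r+\zeta_r+o(1)),\qquad\zeta_r=(\mathbb E_n-\mathbb E)\psi_r/\Delta_F,\tag{11}$$
where $C_1$ does not depend on $r$. For $n\ge m^\delta$ and fixed $u>0$,
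$$\mathbb P(|\zeta_r|\ge u)\le2\exp\big(-(\tfrac12-o(1))u^2\operatorname{eff}(F)\,n\mathcal I\big)+e^{-m^c}.\tag{12}$$
If $\mathcal I\le m^{-\delta/2}$, this follows from Lemma 1(b) and Bernstein's inequality after truncation. Otherwise (3) gives $\zeta_r\prec m^{-\delta/4}$. The same argument proves (12) for $\bar\zeta$.

There are test functions of efficiency arbitrarily close to one. To obtain them, approximate $\mathrm{He}_4$ in Gaussian $L^2$ by smooth, even, compactly supported functions, and subtract their components of degrees $0$ and $2$.

*Proof of Theorem 1(a).* Choose such an $F$ and select the $k$ largest values of $\mathbb E_n\psi_r$. Let $\vartheta$ be as in Theorem 2. For some $c_0>0$, a union bound in (12) shows that with probability tending to one,
$$\max_{r\in K}|\zeta_r|\le1-\vartheta-c_0,\qquad\max_{r\notin K}|\zeta_r|\le\vartheta-c_0,\qquad|\bar\zeta|\le c_0/2.\tag{13}$$
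By (11), the selected set is then $K$. ∎

*Proof of Theorem 1(b).* Extra signals can be ignored, so take $n=\lfloor(1-\delta)n^*\rfloor$. Maximum likelihood is optimal under the uniform prior. It suffices to show that, with probability tending to one, exchanging some $r\in K$ for some $s\notin K$ increases the likelihood.

*Step 1: the likelihood of one signal.* Fix $r$ and $s$. Let $\mathsf P_r$, $\mathsf P_s$ and $\mathsf P_0$ be the laws of one observation when the sources in $K\setminus\{r\}$ are joined by source $r$, by source $s$, or by a white Gaussian source.

Put $u_a=Pa/\sqrt k$. Under $\mathsf P_t$, the conditional covariance of the observed entries of $x$ is $\Sigma_0+B_t$. Here $B_t=\sum_{a\in D_t}e_au_au_a^T$, $B_0=0$, and $\Sigma_0-I$ is the corresponding sum over the other $k-1$ sources. Matrix Hoeffding gives $\|\Sigma_0-I\|\prec\sqrt\varepsilon$. So, with overwhelming probability, $\Sigma_0\succeq\sigma^2I$ for $\sigma^2=1-\varepsilon^{1/3}$.

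Up to negligible total variation, the observation can thus be produced as follows. Draw from $N(0,I+B_t/\sigma^2)$, multiply by $\sigma$, and add independent $N(0,\Sigma_0-\sigma^2I)$ noise. The last two operations do not depend on $t$.

For all but a negligible set of masks, Lemma 2 applies to $B_t/\sigma^2$ with
$$\ell'\le2pm,\qquad\alpha\lesssim p/k^2,\qquad J=\sigma^{-8}\varepsilon^4\sum_{d,d'\in D_t}G_{dd'}^4=(1+o(1))m\varepsilon^4.$$
On the exceptional events, replace $B_t$ by $0$ or $\Sigma_0$ by $I$, as appropriate, and call the resulting laws $\tilde{\mathsf P}_t$. Conditional expectation contracts norms. So for $t\in\{r,s\}$, the function $l_t=d\tilde{\mathsf P}_t/d\tilde{\mathsf P}_0-1$ satisfies
$$\|l_t\|_2^2\le(1+o(1))\mathcal I,\qquad\|l_t\|_R\prec\sqrt{\mathcal I},\qquad R=\log^2(mnq),\tag{14}$$
with norms taken under $\tilde{\mathsf P}_0$.

*Step 2: comparison with a test function.* Take $F$ with $\Delta_F>0$ and $1/\operatorname{eff}(F)=1+\iota^2$, where $\iota>0$ is small. Put $\hat l_t=(\mathcal I/\Delta_F)(\psi_t-\mathbb E_0\psi_t)$. Lemma 1 gives
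$$\mathbb E_0\,l_t\hat l_t=\frac{\mathcal I}{\Delta_F}(\mathbb E_t\psi_t-\mathbb E_0\psi_t)=(1+o(1))\mathcal I,\qquad\|\hat l_t\|_2^2=(1+\iota^2+o(1))\mathcal I.$$
Together with (14), this yields $\|l_t-\hat l_t\|_2^2\le(\iota^2+o(1))\mathcal I$.

Both $|l_t|$ and $|\hat l_t|$ are at most $m^{-\delta/3}$, except with probability $e^{-R}$. Also $n\mathcal I\le8\log q$. Apply Bernstein's inequality to $l_t-\hat l_t$ and to $l_t^2$. Except with $\tilde{\mathsf P}_0^n$-probability $O(q^{-30})$,
$$n\,\mathbb E_n\log(1+l_t)=n\,\mathbb E_n\hat l_t-n\mathcal I/2+O(\iota\log q),$$
with an absolute implied constant. Since $(1+2\mathcal I)^n\le q^{16}$, Cauchy–Schwarz bounds the exceptional $\tilde{\mathsf P}_r^n$-probability by $O(q^{-7})$.

By Lemma 1(a) and (10), $\mathbb E_0\psi_s-\mathbb E_0\psi_r=o(\Delta_F)$. Using (11), with probability tending to one under the true law, all exchanges therefore satisfy
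$$\log\frac{d\tilde{\mathsf P}^n_s}{d\tilde{\mathsf P}^n_r}=n\mathcal I\,(\zeta_s-\zeta_r-1)+O(\iota\log q).\tag{15}$$

*Step 3: a better exchange exists.* The vector $\sqrt{\operatorname{eff}(F)n\mathcal I}\,\zeta$ is a normalized sum of $n\ge m^\delta$ independent vectors. Their entries are $\prec1$, and their covariance is $I+o(1)$ entrywise. For entries bounded by $B_*$ with variances near one, [22, Proposition 2.1] gives a Gaussian approximation on rectangles with error $O((B_*^2\log^7(qn)/n)^{1/6})$. After truncation, this error tends to zero. Slepian's comparison with equicorrelated Gaussians then gives, with probability tending to one,
$$\max_{s\notin K}\zeta_s-\min_{r\in K}\zeta_r\ge(1-o(1))\sqrt{n^*/n}\ge1+\delta/3.$$
Since $n\mathcal I\asymp\log q$, for small $\iota$ some ratio in (15) exceeds $4$.

It remains to return to the original laws. The set where $d\mathsf P_r^n>2\,d\tilde{\mathsf P}_r^n$ has negligible probability. The set where $d\mathsf P_s^n<\frac12d\tilde{\mathsf P}_s^n$ is negligible under $\tilde{\mathsf P}_s^n$. Its intersection with the set where the ratio exceeds $4$ is therefore negligible under $\tilde{\mathsf P}_r^n$, and so under the true law. Hence some exchange increases the true likelihood. ∎

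### E. Recovery Proof

We now prove Theorem 2 by constructing the weights of Proposition 2. Put
$$\Delta=\Delta_{F_\lambda}=\tfrac14\lambda\varphi(\lambda)vm\varepsilon^2,\qquad b=pm\,\mathbb Ef_\lambda^2=pm(M_\lambda-\pi_\lambda^2).$$
Take $g=(\Delta/b)\nu$, where $\nu$ lies in the box $\mathcal V=[0,1+\max_rz_r]^K$ and is extended by zero outside $K$. Then $g_r\lesssim\varepsilon/k$, $\Gamma\lesssim\varepsilon$ and $\tau=\lambda+O(\varepsilon)$. Let $\zeta$ be as in (11) for $F=F_\lambda$.

**Lemma 4.** With overwhelming probability, the following hold uniformly over $\nu\in\mathcal V$.

(a) For all $r$, $\ (\lambda/\tau)^2T_r=\frac12mM_\lambda-m\pi_\lambda^2\Gamma+o(m\varepsilon)$.

(b) The arrays in Proposition 2, for $r\in K$, are linearly independent.

(c) There are scalars $C_2,\beta$, a vector $\theta$ and a $q\times k$ matrix $N$, all continuous in $\nu$, such that
$$T/\Delta=C_2\mathbf1+\theta-\beta(\nu+N\nu).\tag{16}$$
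The matrix $W=N(I+N_K)^{-1}$ exists, and entrywise
$$\beta=1+o(1),\qquad\theta=z+\zeta+o(1),\qquad W\mathbf1=o(1),\qquad W\theta_K=o(1).$$

*Proof.* We use $F=F_\tau$. The random quantities that need concentration bounds depend on $\nu$ only through $\Gamma$. They are Lipschitz in $\Gamma$ with polynomial constants when all $|y_j|\le m$ and $\|N_K\|\le1/2$. A grid of polynomial size therefore makes the bounds uniform.

Let $\zeta^\tau$ be the fluctuation in (11) for $F_\tau$, normalized by $\Delta$. The difference $F_\tau-F_\lambda$ is a test function with second moment $O(\varepsilon^2)$. The argument for (12) thus gives $\zeta^\tau=\zeta+o(1)$ with overwhelming probability.

*Step 1: the Gram matrix.* For $u\in\mathbb R^K$ put $\Xi_u=P\sum_tu_t\xi_t(y)$. We claim that
$$\|\Xi_u\|_n^2=(1+o(1))\,b|u|^2+h_0(\mathbf1^Tu)^2\quad\text{for some }h_0\in[0,3].\tag{17}$$
In Regime A, Lemma 1(c) shows that the off-diagonal entries of $H$ are $o(b/k)$. This gives (17) with $h_0=0$. In that regime we set $N=0$ and $\beta=1$.

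In Regime B, let $\mathbb E^\circ$ denote expectation for $y\sim N(0,I)$. Apply Lemma 2 with $u_a=a/\sqrt k$, for which $\alpha=1/k$ and $m/k^3\le J\prec m/k^3+1/k^2$. Up to negligible total variation, $y$ has a density $L$ with
$$\|L-1\|_4\prec\chi:=k^{-1}+\sqrt m\,k^{-3/2}.$$
If $\xi,\xi'$ are $1$-Lipschitz vector fields that vanish at zero, the Poincaré inequality gives $\operatorname{Var}^\circ\langle\xi,\xi'\rangle\le4m$. By Cauchy–Schwarz, (3) and $n\gtrsim k^4/m$,
$$(\mathbb E_n-\mathbb E^\circ)\langle\xi,\xi'\rangle\prec\sqrt m\,\chi+m/\sqrt n\le m^{1-c}/k.\tag{18}$$

Let $\xi_*(y)$ be the Haar average of $\xi_r(y)$. Put $h_0=\mathbb E^\circ|\xi_*|^2=\mathbb E^\circ\langle\xi_r,\xi_*\rangle$. If $f_l$ are the orthonormal Hermite coefficients of $f_\tau$, Mehler's formula gives
$$H^\circ_{rt}:=\mathbb E^\circ\langle\xi_r,\xi_t\rangle=\sum_{d\in D_r,\,d'\in D_t}\ \sum_{l\ge3,\ l\text{ odd}}f_l^2(d^Td')^{l+1}=h_0+\beta b\,(1\{r=t\}+N_{rt}).\tag{19}$$
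Here $h_0\le Q_0\le3$, $\beta b=m\mathbb Ef_\tau^2-h_0$, and $N$ is the interaction matrix with $\kappa_{l+1}=mf_l^2/(\beta b)$. Lemma 3 and (18) prove (17), both empirically and under $\mathbb E^\circ$. They also give
$$\|\Xi_u-(\mathbf1^Tu)\xi_*\|_n^2\lesssim m|u|^2.\tag{20}$$

*Step 2: expansion of the scores.* Put $h=w-y$. Equation (2) gives $|h+\Xi_g|\le\Gamma|h|$. With (17), this implies
$$\|h\|_n^2\lesssim m\varepsilon^3+\varepsilon^2.\tag{21}$$
By the definition of $F_\tau$,
$$T_r=\mathbb E_n\psi_r(w)+\tfrac12\pi_\tau(\|w\|_n^2-m)+\tfrac12mM_\tau.$$
The first two terms are $o(m\varepsilon)$ by Lemma 1 and (21). Also
$$(\lambda/\tau)^2M_\tau=\mathbb ES_\lambda(\lambda Z/\tau)^2=M_\lambda-2\pi_\lambda^2\Gamma+O(\varepsilon^2).$$
This proves (a).

For (b), the combination $\sum_ru_rPD_rS_\tau(D_r^Ty)$ equals $\Xi_u$ plus a multiple of $y$. Its squared norm is at least
$$\|\Xi_u\|_n^2-\langle y,\Xi_u\rangle_n^2/\|y\|_n^2\ge b|u|^2/2,$$
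by (17), Lemma 1(c) and $km\omega^2\le m^{-c}pm$. Replacing $y$ by $w$ changes the combination by at most $\sqrt k\,|u|\,\|h\|_n=o(\sqrt b\,|u|)$. This proves (b).

For (c), define $\mathcal R_r(h)=\psi_r(y+h)-\psi_r(y)-\langle\xi_r(y),h\rangle$, so that $|\nabla\mathcal R_r(h)|\le|h|$. Then
$$\mathbb E_n\psi_r(w)=\mathbb E_n\psi_r(y)-(Hg)_r+\langle P\xi_r,h+\Xi_g\rangle_n+\mathbb E_n\mathcal R_r(h).\tag{22}$$
The last two terms are $O(\sqrt m\,\varepsilon\|h\|_n+\|h\|_n^2)=o(\Delta)$. Step 1 and (11) now give (16), with $\beta=1+o(1)$ and $\theta=z+\zeta+o(1)$.

In Regime A, $W=0$ and we are done. In Regime B, Lemma 3 gives $W\mathbf1\prec\mu$. If $k\le m^{3/2}$, the absolute row sums of $W$ are $\prec m^{-1/2}$, and again we are done.

*Step 3: cancellation when $k>m^{3/2}$.* Now $\chi\lesssim\varepsilon=1/k$ and $\|h\|_n\lesssim\varepsilon$. By (10), (19) and (22), we may take
$$\theta=\beta_1z+\beta_2N'z_K+\zeta^\tau+(e^1+e^2+e^3+e^4)/\Delta,$$
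where $\beta_1,\beta_2=1+o(1)$ are scalars. The vector $e^1$ is the error in Lemma 1(a), $e^2=(H^\circ-H)g$, and $e^3,e^4$ are the last two terms of (22). Lemma 3 handles $z$ and $N'z_K$.

Each $e^i$ is $o(\Delta)$ entrywise. The entries of $W\mathbf1$ and the row norms of $W$ are $\prec\mu\le m^{-\delta/2}$. It is therefore enough to show $u^Te^i_K\prec\Delta$ uniformly over unit vectors $u\perp\mathbf1$. For such $u$, (17) shows that $\Xi_u$ has norm $O(\sqrt m)$.

- For $e^1$, Lemma 1(a) gives $|e^1_K|\prec\Delta\sqrt k\,(k^{-1}+m^{-2})\lesssim\Delta$.

- For $e^2$, the sampling part has norm $\prec\sqrt k\,\varepsilon m/\sqrt n\lesssim\Delta$. For the population part, $\Xi_g$ is $\Gamma$-Lipschitz with Gaussian $L^2$ norm $O(\varepsilon)$, so its $L^4$ norm is also $O(\varepsilon)$. Hölder's inequality gives $\mathbb E^\circ[\langle\Xi_u,\Xi_g\rangle(L-1)]\prec\sqrt m\,\varepsilon^2\lesssim\Delta$.

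- For $e^3$, we have $|u^Te^3_K|=|\langle\Xi_u,h+\Xi_g\rangle_n|\lesssim\sqrt m\,\varepsilon^2$.

- For $e^4$, (20) gives $\|h+\Gamma\xi_*\|_n\lesssim\sqrt m\,\varepsilon^{3/2}$. Replacing $h$ by $-\Gamma\xi_*$ thus changes each entry by $O(\sqrt m\,\varepsilon^{5/2})=O(\Delta/\sqrt k)$. Since $\xi_*$ commutes with rotations, $\mathcal R_r(-\Gamma\xi_*)$ is a fixed function of $D_r^Ty$. Its Gaussian mean therefore does not depend on $r$. It is bounded by $\Gamma^2|y|^2$, so its empirical mean differs from its Gaussian mean by $\prec\Delta(\chi+n^{-1/2})\lesssim\Delta/k$.

It remains to treat $\zeta^\tau$. Let $u$ now be a row of $W$, which depends only on the bases and on $\tau$. Put $X=\sum_tu_t\psi_t$. We have $|u|\prec\mu$, $\mathbf1^Tu\prec\mu$ and $\mathbb E^\circ X=0$. The Poincaré inequality and (17) give $\mathbb E^\circ X^2\prec m\mu^2$.

Under $\mathbb E^\circ$, each $\psi_t$ is a sum of $m$ independent centered terms, so $\|X\|_4\prec\sqrt{km}\,\mu$. Hence
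$$\mathbb EX^2\prec m\mu^2+km\mu^2\chi\lesssim m\mu^2 .$$
Lemma 1(b) also gives $X\prec\sqrt{km}\,\mu$. Since $n\ge k$, Bernstein's inequality yields $u^T\zeta^\tau_K\prec\mu\sqrt{m/n}/\Delta\lesssim\mu$. Thus $W\theta_K=o(1)$. ∎

*Proof of Theorem 2.* By (12) and the assumption on $n$, the event (13) has probability at least $1-e^{-cn\mathcal I}-e^{-m^c}$. We work on this event and on that of Lemma 4.

We have $\Gamma=k\Delta\bar\nu/b$, and $\lambda_2$ was chosen so that
$$\frac{\lambda_2^2}{2np}=\tfrac12mM_\lambda-m\pi_\lambda^2\,\frac{k\Delta}b\,(\bar z-\vartheta).$$
Since $k\Delta/b\asymp\varepsilon$, Lemma 4(a) shows that the equation $(\lambda/\tau)^2\bar T=\lambda_2^2/(2np)$ can be written as
$$\bar\nu=\bar z-\vartheta+\varrho(\nu),\tag{23}$$
where $\varrho$ is continuous and uniformly $o(1)$.

Given $\nu\in\mathcal V$, define
$$\nu'=\beta^{-1}(I+N_K)^{-1}(\theta_K-\vartheta'\mathbf1),$$
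choosing the scalar $\vartheta'$ so that the average of $\nu'$ is the right side of (23). Because $(I+N_K)^{-1}=I-W_K$, Lemma 4(c) shows that this choice is unique and continuous in $\nu$. It also gives
$$\vartheta'=\vartheta+\bar\zeta+o(1),\qquad\nu'_r=z_r+\zeta_r-\vartheta'+o(1).$$
By (13) and $z_r\ge1$, we have $\nu'\in\mathcal V$ and $\nu'_r\ge c_0/3$ for all $r\in K$. Brouwer's theorem provides a fixed point $\nu'=\nu$.

At this point, (16) gives $T_r/\Delta-C_2=\vartheta'$ for every $r\in K$. For $r\notin K$ it gives
$$T_r/\Delta-C_2=\theta_r-\big(W(\theta_K-\vartheta'\mathbf1)\big)_r=\zeta_r+o(1)<\vartheta'.$$
By (23), the common value of $(\lambda/\tau)^2T_r$ on $K$ is $\lambda_2^2/(2np)$. Proposition 2 and Lemma 4(b) show that (1) has a unique solution, with active set $K$. ∎

## V. Discussion

In this model, both expectations of [1] about group selection hold. Collaboration identifies the sources even when no single signal can, and the $\ell_1$ term is what allows the program to do so. The price of missing data is a factor $p^{-4}$ in the number of signals, and no algorithm avoids it.

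The results are asymptotic. They concern orthonormal sub-dictionaries with independent, conditionally Gaussian coefficients, and they guarantee identification of the sources rather than reconstruction. The prescribed $\lambda_2$ uses the signal power and the values of $k$, $v$ and $\bar v$. A data-driven choice remains to be analyzed.

We have not proved that the two regimes are the largest possible. The exponent four enters through the dimension of the harmonics of degree four, and it is open whether some other tuning of (1) can pass it. Learned sub-dictionaries raise a further question. They are usually not tight frames, so they carry second order as well as fourth order information, and the best balance between $\lambda_1$ and $\lambda_2$ should depend on both.
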